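# The minimax risk of bell-shaped regression with constraints on derivatives of all orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded bell-shaped function is to be estimated from $n$ equally spaced observations with independent $N(0,\sigma^2)$ errors. The bell-shaped cone of Meyer (1999) restricts differences of order at most two. The familiar bell curves, however, obey a constraint of every order: the $j$th derivative changes sign $j$ times. This paper determines how much these further constraints are worth. When all of them are assumed, the minimax expected sum of squared errors is asymptotic to $\sigma^2(\log n)^2/\pi^2$, whatever the fixed bound on the function. The same holds for bounded growth curves with a bell-shaped derivative.

When only the constraints of orders up to $r\ge2$ are assumed, the minimax risk is of order $\rho^2n^{1/(2\rho+1)}$ with $\rho=\min(r,\lceil\log n\rceil)$, uniformly in $r$. Constrained least squares attains this order, whether or not the points of inflection are known. The exact constant is attained by a different estimator.

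**Keywords:** Regression; Nonparametric; Least-squares; Cone; Bell-shaped function; Minimax constant

## 1. Introduction

Shape assumptions allow a regression function to be estimated without choosing a parametric form or a smoothing parameter. Consider the model
$$y_i=\mu(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $t_i$ are equally spaced and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. The classes studied here are invariant under changes of location and scale in $t$, so take $t_i=i$. Let $\theta=(\mu(1),\dots,\mu(n))'$. The minimax risk over a class $\mathcal F$ is
$$R_n(\mathcal F)=\inf_{\hat\theta}\sup_{\mu\in\mathcal F}E\|\hat\theta-\theta\|^2 .$$
The squared error loss is not divided by $n$, so a linear model with $d$ parameters has risk $d\sigma^2$.

Meyer (1999) extended the projection algorithm of Fraser and Massam (1989) to cones with more constraints than dimensions. Her examples are growth curves, with $n+1$ constraints, and bell-shaped curves, with $n+2$. Once the number of constraints is unrestricted, there is no need to stop at second differences. Both examples continue naturally to higher orders.

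**Example 1** (Bell-shaped function of order $r$). For $2\le r\le\infty$, let $\mathcal B_r(V)$ consist of the smooth functions $\mu:\mathbb R\to[0,V]$ which tend to zero at $\pm\infty$ and for which $\mu^{(j)}$ changes sign at most $j$ times for each $j\le r$. A nonzero member of some $\mathcal B_\infty(V)$ is called *bell-shaped*. By Rolle's theorem, its $j$th derivative changes sign exactly $j$ times. The normal, logistic, Gumbel, Student and stable densities are bell-shaped; see Kwaśnicki (2020).

**Example 2** (Growth curve). Let $\mathcal S(V)$ consist of the functions $\mu:\mathbb R\to[0,V]$ whose derivative is bell-shaped. The logistic, probit and Gompertz curves are of this kind.

Write $(\Delta v)_i=v_{i+1}-v_i$. The corresponding constraint set is
$$\Omega_r=\{v\in\mathbb R^n:\ \Delta^jv\text{ has at most }j\text{ sign changes},\ 1\le j\le\min(r,n-1)\},$$
where zero entries are ignored in counting sign changes. This set is a finite union of polyhedral cones, one for each admissible pattern of signs. Both of Meyer's cones lie in $\Omega_2$.

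The question considered here is how much accuracy the additional constraints provide. When all of them are used, the answer is asymptotically exact.

**Theorem 1.** *In model (1), for fixed $V>0$ and $\sigma>0$,*
$$\lim_{n\to\infty}\frac{R_n(\mathcal B_\infty(V))}{(\log n)^2}=\lim_{n\to\infty}\frac{R_n(\mathcal S(V))}{(\log n)^2}=\frac{\sigma^2}{\pi^2}.$$
*Both limits are attained by one sequence of estimators, which does not depend on $V$ or $\sigma$.*

In this sense a bell curve has $(\log n/\pi)^2$ parameters. The second result describes the transition from second-order constraints to this limit.

**Theorem 2.** *There are positive constants $c$, $C$ and $n_0$, depending only on $V/\sigma$, such that the following holds in model (1). Let $n\ge n_0$ and $2\le r\le\infty$, and put*
$$\rho=\min(r,\lceil\log n\rceil),\qquad D=\rho^2n^{1/(2\rho+1)}.$$
*Then $c\sigma^2D\le R_n(\mathcal B_r(V))\le C\sigma^2D$. Moreover, if $\Omega\subseteq\Omega_r$ is closed, $\theta\in\Omega$ and $\max_i|\theta_i|\le V$, then every least-squares estimator over $\Omega$ satisfies $E\|\hat\theta-\theta\|^2\le C\sigma^2D$.*

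The set $\Omega$ may be a single cone with specified points of inflection, or all of $\Omega_r$. Constraints up to an order proportional to $\log n$ are thus necessary and sufficient for a minimax risk of order $(\log n)^2$.

For fixed $r$, the exponent in Theorem 2 is familiar. It goes back to Mammen (1991) for functions with a piecewise monotone derivative. See also Guntuboyina and Sen (2015) and Chatterjee (2016) for convex regression, Feng et al. (2022) for convex–concave regression, and Gao and Wellner (2009) for $k$-monotone densities. The point of Theorem 2 is the sharp dependence on $r$ when the order and the number of sign changes grow together.

The closest work to Theorem 1 is that of Gao et al. (2010), who showed that bounded completely monotone functions have $L^2[0,1]$ entropy of order $|\log\epsilon|^3$. This gives a risk bound of order $(\log n)^3$ for a one-sided limiting case of Example 1. Exact minimax constants are known for functions analytic in a prescribed domain (Golubev et al., 1996). A bell-shaped function need not be analytic, and its location and scale are unrestricted. The proof of Theorem 1 starts from the characterization of these functions by Kwaśnicki and Simon (2022).

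Section 2 describes the local structure of the constraint cones, and Section 3 bounds the risk of projections onto them. The minimax risk is found in Section 4, first for $r=\infty$ and then for finite $r$. Applications are given in Section 5. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. The constraint cones

The discrete constraints are implied by the continuous ones.

**Proposition 1.** *If $\mu\in\mathcal B_r(V)$, then $\theta\in\Omega_r$. If $\mu\in\mathcal S(V)$, then $\theta\in\Omega_\infty$.*

**Proof.** Let $N_j$ be the cardinal B-spline of order $j$, supported on $[0,j]$. Then $(\Delta^j\theta)_i=\int\mu^{(j)}(x)N_j(x-i)\,dx$. The kernel $N_j(x-i)$, for real $x$ and integer $i$, is totally positive and hence variation diminishing (Karlin, 1968, Chapters 5 and 10). So $\Delta^j\theta$ has no more sign changes than $\mu^{(j)}$. □

In the rest of this section $2\le r<n$, and constants are absolute. For $Z\subseteq\{1,\dots,n-r\}$ with at most $r$ elements, let $\Omega(Z)$ be the set of $v$ for which the numbers
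$$(\Delta^rv)_i\prod_{z\in Z}(i-z),\qquad i=1,\dots,n-r,$$
are all nonnegative or all nonpositive. There are at most $n^r$ such sets. They cover $\Omega_r$, as is seen by placing a point of $Z$ at the first nonzero entry after each sign change.

Fix $Z$, and choose $z^*\in\{1,\dots,n\}$ with at most $r/2$ points of $Z$ strictly on either side. A *dyadic interval* is a set $\{kL+1,\dots,(k+1)L\}$ whose length $L$ is a power of two. A *block* is a dyadic interval in $\{1,\dots,n\}$ which is maximal subject to having length $L\ge r$ and distance more than $4L$ from $\{0,z^*,n+1\}$.

The blocks are disjoint. The dyadic parent of a block is within $8L$ of one of these three points, so there are at most $C$ blocks of each length. Similarly, at most $Cr$ indices lie in no block.

For a block $B$ of length $L$, let $B^*$ be the set of integers within $4L$ of $B$, and let $Z_B=Z\cap B^*$. Then $B^*\subseteq\{1,\dots,n\}$ and $z^*\notin B^*$, so
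$$\#Z_B\le r/2. \tag{2}$$
A subscript on a norm or inner product indicates the coordinates used.

For integers $u$ and $x$, let $\varphi_u(x)=\binom{x-u-1}{r-1}$ if $x>u$, and zero otherwise. Then $\Delta^r\varphi_u$ is the indicator of $u$. For a dyadic interval $I\subseteq B$, let $W_I$ be the span of the restrictions to $I$ of the polynomials of degree less than $r$ and the $\varphi_z$, $z\in Z_B$. Its dimension is at most $2r$. Let $e_I(v)$ be the distance from $v|_I$ to $W_I$. If $I$ has length $\delta L$, put
$$m_I=\prod_{z\in Z_B}\max\{\delta,\operatorname{dist}(z,I)/L\}.$$

The next proposition converts the sign constraints into an approximation bound. The device of multiplying a derivative by a polynomial with the same sign changes goes back to Hirschman (1950).

**Proposition 2.** *If $v\in\Omega(Z)$, then for each block $B$ and each $\delta$,*
$$\sum_I m_Ie_I(v)\le C^r\delta^{r-1/2}\|v\|_{B^*},$$
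*where the sum is over the dyadic intervals in $B$ of length $\delta L$.*

**Proof.** Let $a=\Delta^rv$, let $x_0$ be the midpoint of $B$, and put
$$P(x)=\prod_{z\in Z_B}\frac{x-z}{L},\qquad w(x)=P(x)\left(1-\frac{(x-x_0)^2}{L^2}\right)_+^r .$$
The function $w^{(r-1)}$ is Lipschitz. Cauchy's estimate on discs of radius $L$, applied to the polynomial piece of $w$, gives
$$|\Delta^rw|\le\|w^{(r)}\|_\infty\le C^rr!\,L^{-r}.$$
The terms $a_iw(i)$ have one sign, and $|w|\ge(3/4)^r|P|$ on $B$. Summation by parts and the Cauchy–Schwarz inequality therefore yield
$$\sum_{i\in B}|a_iP(i)|\le C^rr!\,L^{1/2-r}\|v\|_{B^*}. \tag{3}$$

Next, for integers $u_0<\dots<u_r$, let $\beta(x)$ be the divided difference of $u\mapsto\varphi_u(x)$ at these nodes. A divided difference at integer nodes is a convex combination of divided differences of the same order at consecutive integers, with weights depending only on the nodes (see de Boor, 2005). In the variable $u$, an $r$th difference of $\varphi_u(x)$ is, up to sign, the indicator of a single $x$. An $(r-1)$th difference is at most one in modulus. Together with the recurrence for divided differences, these facts give
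$$\sum_x|\beta(x)|\le\frac1{r!},\qquad |\beta(x)|\le\frac{2}{(r-1)!\,(u_r-u_0)},$$
and hence
$$\|\beta\|\le\frac{\sqrt{2r}}{r!\sqrt{u_r-u_0}}. \tag{4}$$

Let $I$ have length $\ell=\delta L$. If $\ell<r$, then $e_I(v)=0$, so suppose $\ell\ge r$. For $i\in I\setminus Z_B$, form a set $U$ of $r$ integers by taking the points of $Z_B$ within $\ell$ of $i$, and completing them with $i+\ell+1,i+\ell+2,\dots$. By (2), at least one point is added. All added points are outside $I$ and within $2\ell$ of $i$.

Thus $\varphi_u|_I\in W_I$ for each $u\in U$. The remainder formula for interpolation in $u$ shows that $\varphi_i$ differs from a combination of these $\varphi_u$ by $\beta\prod_{u\in U}(i-u)$, where $\beta$ has nodes $U\cup\{i\}$. By (4),
$$e_I(\varphi_i)\le\frac{C^r\ell^{r-1/2}}{r!}\prod_{z\in Z_B}\min\left\{1,\frac{|i-z|}{\ell}\right\}\le\frac{C^r\ell^{r-1/2}}{r!}\,\frac{|P(i)|}{m_I}.$$
This also holds for $i\in I\cap Z_B$, since then $e_I(\varphi_i)=0$.

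On $I$, the vector $v$ is a polynomial of degree less than $r$ plus $\sum_{i\in I}a_i\varphi_i$. Hence $e_I(v)\le\sum_{i\in I}|a_i|e_I(\varphi_i)$. Summing over $I$ and using (3) completes the proof. □

## 3. Projections onto the cones

In this section $\sigma=1$. The correlation between the errors and the members of $\Omega(Z)$ is first bounded on one block, using a decomposition in the manner of Alpert (1993).

**Proposition 3.** *Let $B$ be a block, $R>0$, and $q=(1+R)^{2/(2r+1)}$. There is a random variable $X_B\ge0$ with $EX_B^2\le Crq$ such that*
$$\langle\varepsilon,v-\tilde v\rangle_B\le X_B\|v-\tilde v\|_B+Cq$$
*for all $v,\tilde v\in\Omega(Z)$ whose norms on $B^*$ are at most $R$.*

**Proof.** If a dyadic interval $I\subseteq B$ has halves $I'$ and $I''$, let $E_I$ be the orthogonal complement of $W_I$ in $W_{I'}\oplus W_{I''}$. The space $\mathbb R^B$ is the orthogonal sum of $W_B$ and the $E_I$. Each summand has dimension at most $4r$, and the component of $v$ in $E_I$ has norm at most $e_I(v)$.

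Choose $l$ with $q\le2^l<2q$. Call $I$ *fine* if its relative length is $\delta=2^{-l-k}$ with $k\ge0$. The remaining summands have total dimension at most $Crq$. Let $\varepsilon^0$ be the component of $\varepsilon$ in their sum, and $\varepsilon^I$ its component in $E_I$. For fine $I$, using the constant of Proposition 2, put
$$\tau_I=\frac{q\,2^{-k/12}\,m_I}{C^rR\,\delta^{r-1/2}},\qquad X_B^2=\|\varepsilon^0\|^2+\sum_{I\text{ fine}}(\|\varepsilon^I\|-\tau_I)_+^2 .$$
By the Cauchy–Schwarz inequality,
$$\langle\varepsilon,v-\tilde v\rangle_B\le X_B\|v-\tilde v\|_B+\sum_{I\text{ fine}}\tau_I\{e_I(v)+e_I(\tilde v)\}.$$
By Proposition 2, the last sum is at most $2q\sum_k2^{-k/12}\le Cq$.

To bound $EX_B^2$, let $p=3/(2r)$. Then $p\le3/4$ and $p(r-1/2)\ge9/8$, while $(C^rr)^p$ is bounded. Since $R\le q^{r+1/2}$ and $\delta\le2^{-k}/q$,
$$E(\|\varepsilon^I\|-\tau_I)_+^2\le\tau_I^{-p}E\|\varepsilon^I\|^{2+p}\le Cr\,2^{-17k/16}m_I^{-p}. \tag{5}$$

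By (2), $p\,\#Z_B\le3/4$. If $Z_B$ is not empty, the arithmetic–geometric mean inequality bounds $m_I^{-p}$ by the average over $z\in Z_B$ of
$$1+\max\{\delta,\operatorname{dist}(z,I)/L\}^{-3/4}.$$
Hence the sum of $m_I^{-p}$ over one level is at most
$$C\sum_{j=1}^{1/\delta}(j\delta)^{-3/4}\le C/\delta\le Cq2^k .$$
The same bound holds if $Z_B$ is empty. Summing (5) gives $EX_B^2\le Crq\sum_k2^{-k/16}\le Crq$. □

**Proposition 4.** *The least-squares bound in Theorem 2 holds.*

**Proof.** Since $\Omega_r\subseteq\Omega_\rho$, assume $r=\rho$. Constants may now depend on $V$. Put $Q=n^{1/(2r+1)}$, so that $D=r^2Q$, and let $t=x\sqrt D$ with $x\ge1$.

Fix $Z$. If $\|v-\theta\|\le t$, then $\|v\|_{B^*}\le3V\sqrt L+t$ for a block of length $L$. Apply Proposition 3 with this value of $R$, and call the resulting parameter $q_B$. There are boundedly many blocks of each length, so
$$\sum_Bq_B\le C\{rQ+t^{2/(2r+1)}\log n\}\le Cx^{2/5}rQ.$$
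The last step uses $t^{2/(2r+1)}\le Cx^{2/5}Q^{1/5}$ and $\log n=(2r+1)\log Q$.

Suppose the set $\{v\in\Omega(Z):\|v-\theta\|\le t\}$ is not empty, and let $S_Z(t)$ be the supremum of $\langle\varepsilon,v-\theta\rangle$ over it. The expectation of this supremum is unchanged if $\theta$ is replaced in the inner product by a fixed member $\tilde v$ of the set. Summing over the blocks and the at most $Cr$ remaining coordinates gives
$$ES_Z(t)\le2t\Big(Cr+\sum_BEX_B^2\Big)^{1/2}+C\sum_Bq_B\le Cx^{6/5}D.$$
This is at most $t^2/16$ when $x\ge x_0$, for a suitable constant $x_0$.

A least-squares estimator satisfies $\|\hat\theta-\theta\|^2\le2\langle\varepsilon,\hat\theta-\theta\rangle$. If $t/2<\|\hat\theta-\theta\|\le t$, then $S_Z(t)\ge t^2/8$ for some $Z$. Since $S_Z(t)$ is $t$-Lipschitz in $\varepsilon$, Gaussian concentration bounds the probability of this event by $n^r\exp(-t^2/512)$.

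Now $r\log n\le3D$. After increasing $x_0$, the probability is therefore at most $\exp(-t^2/1024)$. Summing over $t=2^kx_0\sqrt D$, $k\ge0$, gives $E\|\hat\theta-\theta\|^2\le CD$. □

## 4. The minimax risk

Both lower bounds use the following form of the van Trees inequality (see Gill and Levit, 1995).

**Proposition 5.** *Suppose each of $v^1,\dots,v^d\in\mathbb R^n$ is at distance at least $\Lambda>0$ from the span of the others. If every vector $v^0+\sum c_jv^j$ with $c\in[0,1]^d$ is a limit of mean vectors from $\mathcal F$, then*
$$R_n(\mathcal F)\ge\frac{d\sigma^2}{1+4\pi^2\sigma^2/\Lambda^2}.$$

**Proof.** By Fatou's lemma, adding limits of mean vectors does not increase the maximum risk of an estimator. After projection, an estimator may be written $v^0+\sum\hat c_jv^j$. Let $\Gamma$ be the Gram matrix of $v^1,\dots,v^d$, so that $(\Gamma^{-1})_{jj}\le\Lambda^{-2}$.

Give $c$ the density $\prod2\sin^2(\pi c_j)$, and let $s$ be the gradient in $c$ of the logarithm of the joint density of $(c,y)$. Then $Ess'=\Gamma/\sigma^2+4\pi^2I$, and integration by parts gives $E(\hat c-c)'s=d$. By the Cauchy–Schwarz inequality,
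$$d^2\le E\{(\hat c-c)'\Gamma(\hat c-c)\}\;E\{s'\Gamma^{-1}s\}.$$
The first factor is the average risk, and the second is at most $d/\sigma^2+4\pi^2d/\Lambda^2$. □

### 4.1. The case $r=\infty$

Two results of Kwaśnicki (2020) and Kwaśnicki and Simon (2022) are used. They are contained in Propositions 1.7 and 1.8 and Corollary 1.9 of the latter paper.

(A) Suppose $g(x)$ and $g(-x)$ are completely monotone for $x>0$, and $g$ is locally integrable and tends to zero at $\pm\infty$. A nonnegative atom at zero is allowed. If $g\ne0$, its convolution with any normal density is bell-shaped.

(B) If $f$ is bell-shaped, then for $\xi>0$ the integral $\int e^{-i\xi x}f(x)\,dx$, taken as an improper integral if necessary, equals $\hat h(\xi)\hat g(\xi)$, where
$$\hat h(\xi)=e^{-a\xi^2-i\beta\xi}\prod_k\frac{e^{i\alpha_k\xi}}{1+i\alpha_k\xi},\qquad \hat g(\xi)=m+\int\frac{\nu_+(ds)}{s+i\xi}+\int\frac{\nu_-(ds)}{s-i\xi}. \tag{6}$$
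Here $a,m\ge0$, the numbers $\beta$ and $\alpha_k$ are real, $\sum\alpha_k^2<\infty$, and $\nu_\pm$ are nonnegative measures on $(0,\infty)$ for which the integrals converge.

The constant in Theorem 1 enters both bounds through the function
$$\psi(u)=\log\coth(|u|/2)=2\sum_{k\ge1,\ k\text{ odd}}\frac{e^{-k|u|}}k,\qquad\int_{-\infty}^\infty\psi(u)\,du=\frac{\pi^2}2. \tag{7}$$

The lower bound is proved first. Like that of Gao et al. (2010), it uses Cauchy's determinant. The spacing of the exponents is borrowed from rational approximation; see Trefethen et al. (2021).

**Proposition 6.** *For $\mathcal F=\mathcal B_\infty(V)$ or $\mathcal S(V)$, $\liminf R_n(\mathcal F)/(\log n)^2\ge\sigma^2/\pi^2$.*

**Proof.** Fix $\eta\in(0,1/2)$. Define $u_j>0$ by $j=(1-\eta)u_j^2/(2\pi^2)$, and keep the integers $j$ with $\eta\log n\le u_j\le(1-\eta)\log n$. Their number is
$$d\sim\frac{(1-\eta)(1-2\eta)}{2\pi^2}(\log n)^2 .$$

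Let $z_j=\tanh(u_j/2)$. The sequences $(z_j^i)_{i\ge0}$ have Gram matrix with entries $1/(1-z_jz_k)$. By Cauchy's determinant formula, the distance of the $j$th sequence from the span of the others is
$$\frac1{\sqrt{1-z_j^2}}\prod_{k\ne j}\frac{|z_j-z_k|}{1-z_jz_k}=\cosh(u_j/2)\exp\Big\{-\sum_{k\ne j}\psi(u_k-u_j)\Big\}.$$
Since $\psi$ decreases away from zero, comparison with an integral and (7) give
$$\sum_{k\ne j}\psi(u_k-u_j)\le\frac{1-\eta}{\pi^2}\int_0^\infty\psi(u-u_j)\,u\,du\le\frac{(1-\eta)u_j}2+C.$$
Each distance is therefore at least $cn^{\eta^2/2}$. A combination of the sequences has norm at least this quantity times the largest modulus of its coefficients.

Let $n_1=\lfloor n/2\rfloor$. The part of each sequence with $i\ge n_1$ has norm at most $\sqrt n\exp(-cn^\eta)$. Hence, for large $n$, the same lower bound holds with a smaller $c$ after truncation to $i<n_1$.

For $b\in[0,1]^d$, put
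$$g_b(x)=\frac V{4d}\sum_jb_jz_j^{x-1/2},\qquad x\ge0.$$
This function is completely monotone, and is at most $V/2$ for large $n$. Let $x_0=n_1+1/2$, and consider the function equal to $g_b(x_0-x)$ for $x<x_0$ and to $g_{\tilde b}(x-x_0)$ for $x>x_0$. By (A), its convolutions with centered normal densities lie in $\mathcal B_\infty(V)$. They converge to it at the design points as the variance tends to zero.

For $\mathcal S(V)$, use $V-g_{\tilde b}(x-x_0)$ on the right. The jump at $x_0$ is nonnegative, so (A) applies to the derivative.

In either case the two halves involve disjoint coordinates. Proposition 5 applies with $2d$ vectors and $\Lambda=cVn^{\eta^2/2}/d\to\infty$. Thus $R_n(\mathcal F)\ge(1-o(1))2d\sigma^2$. Now let $\eta\to0$. □

For the upper bound, the mean vectors are approximated by a small family of linear subspaces. Take $V=1$, let $\mu\ne0$ belong to either class, and put
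$$F(\xi)=\int e^{-i\xi x}\mu'(x)\,dx .$$
Since $\mu$ is unimodal or monotone, $\int|\mu'|\le2$, and so $|F|\le2$ on the real line. Let $\mathbb H$ be the open right half-plane. The next proposition describes $F$ near an arbitrary frequency $\lambda$.

**Proposition 7.** *There is a fixed, locally uniformly bounded family $\mathcal H$ of holomorphic functions on $\mathbb H$ with the following property. For all $n$ larger than an absolute constant, every such $\mu$, and every $\lambda>0$, either*

(i) $|F(\xi)|\le n^{-2}$ *for all $\xi\ge\lambda$; or*

(ii) $F(\lambda w)=\gamma\exp\{-ib\lambda w+\Psi(w)\log n\}$ *for all $w>0$, with some $\gamma\in\mathbb C$, $b\in\mathbb R$ and $\Psi\in\mathcal H$.*

**Proof.** Apply (B) to $\mu$ or to $\mu'$, and put $S(\xi)=\xi\hat g(\xi)$. Then $F=i\hat hS$ or $F=\hat hS/\xi$, respectively. Formula (6) extends these functions holomorphically to $\mathbb H$, and $\hat h$ has no zeros there. Since
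$$\operatorname{Re}\frac{\xi}{s\pm i\xi}=\frac{s\operatorname{Re}\xi}{|s\pm i\xi|^2}>0,$$
the function $S$ has positive real part. Thus $|\operatorname{Im}\log S|\le\pi/2$, and the derivative estimates for bounded harmonic functions give
$$|(\log S)^{(k)}(\xi)|\le C(\operatorname{Re}\xi)^{-k},\qquad k=1,2.$$

For $x>0$, let
$$N(x)=-x\frac d{dx}\log|\hat h(x)|=2ax^2+\sum_k\frac{\alpha_k^2x^2}{1+\alpha_k^2x^2}.$$
This function is nondecreasing, $N(ex)\le e^2N(x)$, and $x(\log|F|)'(x)\le C-N(x)$. If $N(\lambda/e)>3\log n$, integration from $\lambda/e$ gives (i).

Otherwise $N(\lambda)\le3e^2\log n$. Let $H(w)=\log F(\lambda w)$. For $w$ in a compact subset of $\mathbb H$, the inequality $|1+isw|^2\ge c(1+s^2)$ holds for all real $s$. Also,
$$(\log\hat h)''(\xi)=-2a-\sum_k\frac{\alpha_k^2}{(1+i\alpha_k\xi)^2}.$$
Hence $|H''(w)|\le C(1+N(\lambda))$, with $C$ depending only on the compact set. In addition, $|\operatorname{Re}H'(1)|\le C+N(\lambda)$. Put
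$$\Psi(w)=\frac{H(w)-H(1)-i(w-1)\operatorname{Im}H'(1)}{\log n}.$$
Then $\Psi(1)=0$, $\Psi'(1)$ is bounded, and $\Psi''$ is locally bounded, uniformly in $n$, $\mu$ and $\lambda$. These bounds define $\mathcal H$, and (ii) holds with $b=-\operatorname{Im}H'(1)/\lambda$. □

The following estimate is of a classical type (Walsh, 1935). A proof is included because the constant matters.

**Proposition 8.** *Let $\eta>0$. For sufficiently large $T$, put $I=[1,e^{T+1}]$ and $\kappa=2(1+\eta)T/\pi^2$. There are a closed disc $\mathcal D$ with $I\subset\mathcal D\subset\mathbb H$, a constant $C$, and, for every large $d$, a complex $d$-dimensional space $\mathcal R_d$ of continuous functions on $I$, such that*
$$\inf_{R\in\mathcal R_d}\sup_I|G-R|\le Ce^{-d/\kappa}\sup_{\mathcal D}|G|$$
*for every $G$ holomorphic on $\mathbb H$.*

**Proof.** Let $A=\sqrt T$ and $h=(T+1+2A)/d$, and put
$$w_k=e^{-A+kh},\qquad B(w)=\prod_{k=1}^d\frac{w-w_k}{w+w_k}.$$
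For $w\in I$,
$$-\log|B(w)|=\sum_k\psi(\log w-\log w_k)\ge\frac2h\int_h^A\psi(u)\,du .$$
By (7), for large $T$ there is a $\beta>0$ such that this is at least $d(1/\kappa+\beta)$ for all large $d$.

Let $\mathcal D=\{w:|w-1|\le s|w+1|\}$ with $s<1$. The $w_k$ lie in a compact subset of $\mathbb H$ which does not depend on $d$. For $s$ close enough to one, this subset and $I$ are interior to $\mathcal D$, and each factor of $B$ has modulus at least $e^{-\beta}$ on $\partial\mathcal D$. By the residue theorem,
$$G(w)-\sum_{k=1}^d\frac{G(w_k)}{B'(w_k)}\,\frac{B(w)}{w-w_k}=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{B(w)\,G(\zeta)}{B(\zeta)(\zeta-w)}\,d\zeta .$$
On $I$, the right side is at most $Ce^{-d/\kappa}\sup_{\mathcal D}|G|$ in modulus. Take $\mathcal R_d$ to be the span of the functions $B(w)/(w-w_k)$. □

**Proposition 9.** *For $\eta\in(0,1)$ and $n\ge n_0(\eta)$, there is a family of at most $\exp\{\eta(\log n)^2\}$ subspaces of $\mathbb R^n$, each of dimension at most $(\pi^{-2}+3\eta)(\log n)^2$, with the following property. For every $V$, each mean vector from $\mathcal B_\infty(V)\cup\mathcal S(V)$ is within $C_0V$ of one of the subspaces. The constant $C_0$ is absolute.*

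**Proof.** By scaling, take $V=1$, and assume $\mu\ne0$. The norm of a function below is the norm of its vector of values at $1,\dots,n$. Fix $T\ge5/\eta$ large enough for Proposition 8, and let $J=\lceil(\log n)/T\rceil$.

Fix an even smooth function $\chi:\mathbb R\to[0,1]$ which equals one on $[-1/e,1/e]$ and vanishes outside $(-1,1)$. Let $K_j$ have Fourier transform $\chi(e^{jT}\xi)$. Then
$$\mu=(\mu-\mu*K_0)+\mu*K_J+\sum_{j=1}^J\mu_j,\qquad\mu_j=\mu*(K_{j-1}-K_j). \tag{8}$$

*The first two terms.* The bound $\int|\mu'|\le2$ gives $\sum_i|\mu(i)-\mu(i-s)|\le2(|s|+1)$. Integrating against $|K_0(s)|$ shows that the first term of (8) has norm at most an absolute constant.

The second term is bounded by $\int|K_0|$ and has exponential type at most $1/n$. By Bernstein's inequality, its $k$th derivative is at most $Cn^{-k}$ in modulus. Take $k=\lceil\log n\rceil$. The Taylor polynomial of degree $k-1$ at zero then approximates this term with error of norm at most $C\sqrt n/k!=o(1)$.

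*The remaining terms.* From now on constants may depend on $\eta$, but not on $n$, $j$ or $\mu$. Fix $j$, and put $\lambda=e^{-jT-1}$, so that $c/n\le\lambda\le1$. Let $\chi_0(w)=\chi(e^{-T-1}w)-\chi(w/e)$, which vanishes at the ends of $I$. For $G$ continuous on $I$, define the real-linear map
$$(A_jG)(x)=\frac1\pi\operatorname{Re}\int_I\chi_0(w)G(w)e^{i\lambda wx}\,\frac{dw}{iw}.$$
Fourier inversion gives $\mu_j=A_j[F(\lambda\,\cdot)]$. All frequencies $\lambda w$ lie in $[\lambda,1]\subset(-\pi,\pi)$, so Parseval's identity for Fourier series gives
$$\|A_jG\|\le\lambda^{-1/2}\sup_I|G|. \tag{9}$$

In case (i) of Proposition 7, (9) shows that $\|\mu_j\|\le C/n$.

In case (ii), suppose first that $|b|>n^3$. On $I$, the function $e^{ib\lambda w}F(\lambda w)$ is bounded by 2, and its derivative by $C\log n$. One integration by parts gives
$$|\mu_j(x)|\le\frac{C\log n}{\lambda|x-b|},\qquad1\le x\le n,$$
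so again $\|\mu_j\|\le C/n$. In both of these cases, approximate $\mu_j$ by zero.

Now suppose $|b|\le n^3$, and let $b_0$ be a nearest integer to $b$. By Montel's theorem, $\mathcal H$ has a finite $\eta$-net in the supremum norm on $\mathcal D$. This net does not depend on $n$. Choose $\Psi_0$ in it within $\eta$ of $\Psi$, and write
$$F(\lambda w)=\gamma F_0(w)G(w),\qquad F_0(w)=\exp\{-ib_0\lambda w+\Psi_0(w)\log n\},$$
where $G=\exp\{-i(b-b_0)\lambda w+(\Psi-\Psi_0)\log n\}$. On $\mathcal D$,
$$cn^{-\eta}\le|G|\le Cn^\eta .$$
Since $|F|\le2$ on the real line, it follows that $|\gamma F_0|\le Cn^\eta$ on $I$.

Put $d_j=\lceil\kappa(jT/2+3\eta\log n)\rceil$. By Proposition 8 and (9), the distance from $\mu_j$ to $A_j(F_0\mathcal R_{d_j})$ is at most
$$C\lambda^{-1/2}n^{2\eta}e^{-d_j/\kappa}\le Cn^{-\eta}.$$
This space has real dimension at most $2d_j$. For given $j$ it depends only on $b_0$ and $\Psi_0$, for which there are at most $n^4$ choices when $n$ is large.

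*Counting.* Form all sums of one such space for each $j$ and the space of polynomials of degree less than $\lceil\log n\rceil$. For large $n$, the number of these sums is at most
$$n^{4J}\le\exp\{\eta(\log n)^2\}.$$
Each has dimension at most
$$\lceil\log n\rceil+2\sum_{j=1}^Jd_j=\frac{(1+\eta)(1+12\eta)}{\pi^2}(\log n)^2+O(\log n),$$
which is at most $(\pi^{-2}+3\eta)(\log n)^2$ for large $n$. The errors from the $\mu_j$ total at most $CJn^{-\eta}=o(1)$, so the whole error in (8) is at most an absolute constant. □

**Proof of Theorem 1.** The lower bounds are Proposition 6. Enlarge the subspaces of Proposition 9 to the common dimension $d=\lfloor(\pi^{-2}+3\eta)(\log n)^2\rfloor$. Let $P_1,\dots,P_M$ be their projection matrices. Define $\hat\theta=P_{\hat m}y$, where $\hat m$ minimizes $\|y-P_my\|$.

Put $\beta_m=\|\theta-P_m\theta\|$. Then
$$\|y-P_my\|^2=\beta_m^2+2\beta_m\zeta_m+\|\varepsilon\|^2-\|P_m\varepsilon\|^2,$$
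where $\zeta_m$ is $N(0,\sigma^2)$, or is taken to be zero if $\beta_m=0$. Let
$$X=\max_m|\zeta_m|,\qquad Y=\max_m\big|\,\|P_m\varepsilon\|^2-d\sigma^2\big|.$$
Comparing $\hat m$ with an index for which $\beta_m\le C_0V$ gives $\beta_{\hat m}^2\le4C_0^2V^2+6X^2+4Y$. Therefore
$$\|\hat\theta-\theta\|^2=\beta_{\hat m}^2+\|P_{\hat m}\varepsilon\|^2\le d\sigma^2+4C_0^2V^2+6X^2+5Y.$$

The normal and chi-squared tail bounds (Laurent and Massart, 2000, Lemma 1) give
$$EX^2+EY\le C\sigma^2\{\sqrt{d\log(2M)}+\log(2M)\}.$$
For $n$ large, depending only on $\eta$, the risk is thus at most
$$(\pi^{-2}+C\sqrt\eta)\,\sigma^2(\log n)^2+4C_0^2V^2,$$
with $C$ absolute. Let $\eta$ tend to zero sufficiently slowly with $n$. The resulting estimator involves neither $V$ nor $\sigma$. □

### 4.2. The case $r<\infty$

**Proof of Theorem 2.** The upper bounds follow from Propositions 1 and 4. For the lower bound take $\sigma=1$, and let $Q=n^{1/(2r+1)}$, with $Q=1$ if $r=\infty$. Let $Q_0\ge e$ be a constant depending on $V$, to be chosen below.

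If $Q<Q_0$, then $D\le Q_0\lceil\log n\rceil^2$. The bound then follows from Theorem 1, because $\mathcal B_\infty(V)\subseteq\mathcal B_r(V)$.

Suppose $Q\ge Q_0$, so that $\rho=r$. For a constant $\gamma\in(0,1)$, put
$$M=\lfloor\gamma rQ\rfloor,\qquad L_k=n2^{-k},\qquad h_k=L_k/M,\qquad a=\frac V{2r}e^{-2r}\Big(\frac r{2M}\Big)^r .$$
Once $\gamma$ is fixed, $Q_0$ can be taken so large that $M\ge2(r+2)$. For coefficients $b_{km}\in[0,1]$ and $x\ge0$, define
$$g(x)=\frac V{2r}\sum_{k=1}^re^{-rx/L_k}+a\sum_{k=1}^r\sum_{m=0}^{M-r-2}b_{km}N_{r+2}(x/h_k-M-m).$$

The $k$th spline term is supported in $[L_k,2L_k]$. For $j\le r$, its $j$th derivative is at most
$$a(2/h_k)^j\le\frac V{2r}e^{-2r}(r/L_k)^j$$
in modulus. On that interval it is therefore dominated by the $j$th derivative of the $k$th exponential term. Hence $(-1)^jg^{(j)}\ge0$ for $0\le j\le r$, and $g\le V$.

Extend $g$ by zero to $x<0$, and let $\phi$ be the $N(0,\tau^2)$ density. For $1\le j\le r$, integration by parts shows that $(g*\phi)^{(j)}(x)/\phi(x)$ is a polynomial of degree less than $j$ plus
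$$\int_0^\infty g^{(j)}(u)\,e^{(2xu-u^2)/(2\tau^2)}\,du .$$
The $j$th derivative of this expression never vanishes. By Rolle's theorem, $(g*\phi)^{(j)}$ has at most $j$ zeros. Thus $g*\phi\in\mathcal B_r(V)$, and $g*\phi\to g$ at the design points as $\tau\to0$.

It remains to check the separation required in Proposition 5. Let $s(x)=\sum_mb_mN_{r+2}(x/h_k-M-m)$, with arbitrary real coefficients. The Fourier transform of $N_{r+2}$ has modulus at least $(2/\pi)^{r+2}$ on $[-\pi,\pi]$. Plancherel's identity and the differentiation formula for B-splines give, respectively,
$$\|s\|_{L^2}\ge(2/\pi)^{r+2}h_k^{1/2}\|b\|,\qquad\|s'\|_{L^2}\le2h_k^{-1/2}\|b\|.$$
Also $h_k\ge Q^{2r}/(r2^r)$, which exceeds $8(\pi/2)^{r+2}$ if $Q_0$ is large. Consequently,
$$\sum_is(i)^2\ge\|s\|_{L^2}^2-2\|s\|_{L^2}\|s'\|_{L^2}\ge\tfrac12\|s\|_{L^2}^2 .$$

Different values of $k$ involve disjoint design points. So Proposition 5 applies with $d=r(M-r-1)$ and
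$$\Lambda^2=\tfrac12a^2(2/\pi)^{2r+4}h_r\ge V^2(c_1/\gamma^2)^r,$$
where $c_1>0$ is absolute. Choose $\gamma$, depending only on $V$, so that $\Lambda\ge1$ for all $r$, and then choose $Q_0$. It follows that $R_n(\mathcal B_r(V))\ge cd\ge cr^2Q$. □

## 5. Applications

Theorem 2 applies to both cones of Meyer (1999). For a bounded mean vector in either cone, the projection has risk $O(n^{1/5})$. Her growth curve simulation uses the logistic function, which belongs to $\mathcal S(V)$. For this function, Proposition 1 and Theorem 2 show that least squares over $\Omega_{\lceil\log n\rceil}$ has risk $O((\log n)^2)$, uniformly in the location and steepness of the curve.

Meyer's simulations also compare constrained fits with a smoothing spline. For a fixed smoothing parameter, the spline is linear in $y$. Linear estimators are known to be inefficient when smoothness varies with location (Donoho and Johnstone, 1998), and a standard argument quantifies this here.

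**Proposition 10.** *In model (1), for large $n$, every linear estimator has maximum risk at least $c\sigma^2\sqrt n$ over $\mathcal B_\infty(V)$, where $c$ depends only on $V/\sigma$.*

**Proof.** By (A), applied to slowly decaying one-sided exponentials, the step vectors with entries $V1\{i>k\}$, $0\le k<n$, are limits of mean vectors. For uniformly distributed $k$, their second moment matrix has entries $V^2\min(i,j)/n$. Its eigenvalues are
$$\lambda_l=\frac{V^2}{4n\sin^2\{(2l-1)\pi/(4n+2)\}}\ge\frac{V^2n}{\pi^2l^2},\qquad l=1,\dots,n.$$
The least average risk of a linear estimator is $\sum_l\sigma^2\lambda_l/(\sigma^2+\lambda_l)$. At least $c\sqrt n$ of the eigenvalues exceed $\sigma^2$, which gives the bound. □

The estimator which attains the constant in Theorem 1 searches a superpolynomial family of subspaces, and its fit need not be bell-shaped. No efficient algorithm is claimed for it, or for the search over the cones of $\Omega_r$. Whether a shape-constrained least-squares estimator attains the constant $1/\pi^2$ is not settled here.
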